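# Exact limits of minimax-optimality for hyperplane arrangement neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperplane arrangement neural networks (HANNs) are classifiers whose VC dimension is controlled by the number $k$ of threshold units in the first layer, however many weights follow. Wang and Scott showed that empirical risk minimization (ERM) over HANNs is minimax optimal when the posterior class probability is Lipschitz. In this work, we determine how far that result extends. We find the exact exponent of the approximation error of HANNs for every Hölder smoothness $\beta$ and every dimension $d\ge2$. As a consequence, ERM is guaranteed to be minimax optimal if and only if $\beta\le1$. When the features have a density bounded in $L^p$, the threshold moves to exactly $2-1/p$. For $d\ge3$, smoothness beyond the threshold does not improve the rate at all. The plane is exceptional: there the exponent passes through the four regimes $\beta$, $\beta^2/(2\beta-1)$, $(\beta+2)/3$ and $2$. Our bounds match up to constants, except for a logarithmic factor in one planar regime.

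## 1 Introduction

VC bounds for neural networks usually grow with the number of weights, and so say little about overparametrized models. Wang & Scott (2022) found an exception. A *hyperplane arrangement neural network* (HANN) applies an arbitrary Boolean function to $k$ threshold units. In fixed dimension $d\ge2$ its VC dimension is $O(k^d)$, whatever network implements the Boolean function. They deduced that ERM over HANNs attains the minimax rate $n^{-1/(d+2)}$ for Lipschitz posterior class probabilities.

For $\beta$-Hölder posteriors the minimax rate is $n^{-\beta/(2\beta+d)}$. The same argument would give this rate if $k$ hyperplanes always sufficed for excess risk $O(k^{-\beta})$. Counting degrees of freedom does not rule this out. Neither does the fact that HANNs are piecewise constant, because a classifier needs only the sign of a function and the hyperplanes can follow the decision boundary.

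In this work we show that the worst-case excess risk of the best HANN decays as $k^{-a}$, where $a$ is given by the following table.

| Feature distribution | $d\ge3$ | $d=2$ |
|---|---|---|
| Arbitrary | $\min\{\beta,1\}$ | $\beta$ on $(0,1]$; $\ \frac{\beta^2}{2\beta-1}$ on $[1,2]$; $\ \frac{\beta+2}{3}$ on $[2,4]$; $\ 2$ beyond |
| Bounded density | $\min\{\beta,2\}$ | $\beta$ on $(0,2]$; $\ \frac{\beta+4}{3}$ on $[2,8]$; $\ 4$ beyond |

Theorem 3.2 interpolates between the two rows. We also show that the estimation error $\sqrt{k^d/n}$ is sharp for every ERM when $k^d\le n$. Hence the best rate that can be guaranteed for ERM has exponent $a/(2a+d)$. In particular, for $d\ge3$ the rate of Wang and Scott cannot be improved by assuming any number of further derivatives. With a bounded density, on the other hand, their minimax-optimality theorem extends up to $\beta=2$ and no further.

### 1.1 Related work

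**Threshold networks.** Kong et al. (2025) restrict a deep Heaviside network to a segment and conclude that its uniform error in approximating a nonconstant continuous function is $\Omega(1/k)$. That bound does not transfer to classification: for an affine posterior, one hyperplane is already a Bayes classifier. Our lower bounds also use segments, but need a family of short ones that no hyperplane meets often. To our knowledge, neither the thresholds nor the planar exponents above were known for HANNs.

**Partition-based classifiers.** The minimax rates are due to Yang (1999) and Audibert & Tsybakov (2007). Kohler & Krzyżak (2007) analyze histogram rules under a margin condition. Binev et al. (2014) exploit higher smoothness by cutting each leaf of a dyadic tree with its own hyperplane. We use the same device in the plane. However, a HANN has only $k$ hyperplanes for its roughly $k^d$ cells, so few cells can be treated this way.

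**Separation by lines.** Har-Peled & Jones (2017) show that separating $n$ random points in a square takes about $n^{2/3}$ lines, because no line separates many close pairs. Our planar lower bound follows this strategy with randomly tilted curves. The bound for $d\ge3$ is a version of the classical area argument for Tarski's plank problem. Our rough curves are analyzed by the local nondeterminism method of Berman (1973).

**Zero sets of smooth functions.** The upper bounds use a Calderón–Zygmund stopping time, comparison with algebraic sets in the spirit of Yomdin (1984), and the polygonal approximation of convex arcs of Dudley (1974). Proposition 5.3 is a box-counting form of known estimates for zeros of finite order (Bär, 1999).

## 2 Notations

Fix $d\ge2$, $\beta>0$, $L\ge1$ and $p\in[1,\infty]$. Let $1/p+1/q=1$, and put
$$\theta:=2-1/p=1+1/q,\qquad r:=\lceil\beta\rceil-1.$$
Constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $d,\beta,L,p$. Lebesgue measure is denoted by $\mathrm{vol}$. When $q=\infty$, $\|\cdot\|_q$ is the supremum over all points.

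The norm $\|g\|_{C^\beta}$ is the largest of the sup norms of the partial derivatives of order at most $r$ and the $(\beta-r)$-Hölder constants of those of order $r$. Taylor polynomials have degree $r$ unless stated otherwise.

For a distribution $P$ on $[0,1]^d\times\{\pm1\}$, let $g_P(x):=2P(Y=1\mid X=x)-1$. Write $\Delta(f,g):=|g|\,\mathbb I\{fg<0\}$. The excess risk of a classifier $f$ over the Bayes risk is
$$\mathcal E_P(f)=\int\Delta(f,g_P)\,dP_X.$$

Let $\mathcal P$ be the set of $P$ such that $g_P$ extends to $\mathbb R^d$ with $\|g_P\|_{C^\beta}\le L$ and, if $p>1$, $P_X$ has a density of $L^p$ norm at most $2$. For $p=1$ the marginal $P_X$ is arbitrary. The setting of Wang and Scott is $\beta=p=1$.

## 3 Approximation by hyperplane arrangement neural networks

**Definition 3.1** (Wang & Scott, 2022). The class $\mathcal H_k:=\mathtt{HAC}(d,d,k)$ consists of the classifiers
$$x\mapsto h\big(\mathrm{sgn}(w_1^\top x+b_1),\dots,\mathrm{sgn}(w_k^\top x+b_k)\big),$$
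where $h:\{\pm1\}^k\to\{\pm1\}$ is arbitrary and $\mathrm{sgn}(0)=1$.

We study the *approximation error*
$$A(k):=\sup_{P\in\mathcal P}\ \inf_{f\in\mathcal H_k}\mathcal E_P(f),$$
which is nonincreasing in $k$. For $\beta>1$, let $b:=\min\{\beta,2\}$ and $\sigma:=(b-1)/(2b-1)\in(0,1/3]$. Define
$$a:=\begin{cases}\beta&:\ \beta\le\theta,\\ \theta&:\ \beta>\theta,\ d\ge3,\\ \min\{\theta+\sigma(\beta-\theta),\,2\theta\}&:\ \beta>\theta,\ d=2.\end{cases}$$
Note that $a<\beta$ whenever $\beta>\theta$. Our main result is the following.

**Theorem 3.2.** *We have $A(k)\asymp k^{-a}$ for all $k\ge1$, except possibly when $d=2$ and $\theta<\beta<2$. In that range, $k^{-a}/\log(2k)\lesssim A(k)\lesssim k^{-a}$.*

The lower bounds are proved in Section 4 and the upper bounds in Section 5.

*Remark 3.3.* Any network that sees its input only through $k$ threshold units computes an element of $\mathcal H_k$. The lower bounds therefore hold whatever the depth, width and activations of the later layers.

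*Remark 3.4.* In the plane, two strategies compete. A grid of lines serves all parts of the decision boundary at once. Tangent lines are more accurate, but each serves only a short arc. For $\theta<\beta<4\theta$, the hardest posteriors oscillate at the scale $k^{-\sigma}$, where the two strategies tie.

## 4 A needle construction

Fix an integer $M\ge1$ and $0<w\le1/2$. Divide $[0,1]^d$ into $M^d$ equal cubes. By translation and scaling, give each cube $Q$ local coordinates $(z,y)\in[-2,2]^{d-1}\times[-2,2]$. Choose functions $\varphi_Q$ on $[-2,2]^{d-1}$ with $\|\varphi_Q\|_{C^\beta}\lesssim1$, and with $|\varphi_Q|\le1/2$ on $[0,1]^{d-1}$. A *needle* is a segment
$$\{(z,\varphi_Q(z)+s):|s|\le w\}\subset Q,\qquad z\in[0,1]^{d-1}.$$
A *random needle* has $Q$ and $z$ chosen uniformly.

**Proposition 4.1.** *If every hyperplane meets a random needle with probability at most $1/(2k)$, then $A(k)\gtrsim M^{-\beta}w^\theta$.*

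*Proof.* Let $\chi$ be smooth, compactly supported in $(-2,2)^d$, and equal to $1$ on $[-1,1]^d$. On each $Q$ put
$$g=cM^{-\beta}\chi(z,y)\,(y-\varphi_Q(z)),$$
and put $g=0$ outside $[0,1]^d$. For a small constant $c$ we have $\|g\|_{C^\beta}\le1$.

Let $\nu$ be the uniform distribution on the union of the needles, which has volume $v=2w/4^d$. Its density has $L^p$ norm $v^{-1/q}$. Thus $g_P=g$ and $P_X=v^{1/q}\nu+(1-v^{1/q})\mathrm{vol}$ define a member of $\mathcal P$.

Given $f\in\mathcal H_k$, a random needle misses all its hyperplanes with probability at least $1/2$. Then $f$ is constant on the needle, so it is wrong on one half of it. On that half, $|g|$ has average $cM^{-\beta}w/2$. Hence $\mathcal E_P(f)\ge v^{1/q}cM^{-\beta}w/8$. $\square$

In the plane we need curves that no line follows for long. Define
$$\mathrm{occ}(\varphi,w):=\sup_{\ell\text{ affine}}\mathrm{vol}\{z\in[0,1]:|\varphi(z)-\ell(z)|\le2w\}.$$

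**Proposition 4.2.** *Let $\beta>1$ and $0<w\le1/4$. There is $\varphi:[-2,2]\to\mathbb R$ with $\|\varphi\|_{C^\beta}\lesssim1$, with $|\varphi|\le1/4$ on $[0,1]$, and with*
$$\mathrm{occ}(\varphi,w)\lesssim\begin{cases}w^{1/2}&:\ \beta\ge2,\\ w^{1/\beta}\log(1/w)&:\ \beta<2.\end{cases}$$

The next result places $M^2$ tilted copies of this curve so that a line cannot follow many of them.

**Proposition 4.3.** *Let $d=2$, and let $\beta,w,\varphi$ be as in Proposition 4.2. Suppose that $M\ge2$, $w\ge M^{-1/\sigma}$ and $\mathrm{occ}(\varphi,w)\le Mw$. Then there are $u_Q,v_Q\in[-1/8,1/8]$ such that, for $\varphi_Q(z)=\varphi(z)+u_Qz+v_Q$, every line meets a random needle with probability $O(w/M)$.*

The proofs are in Appendices A.1 and A.2.

*Proof of the lower bounds in Theorem 3.2.* By monotonicity we may assume that $k$ is large. We apply Proposition 4.1 three times.

*1. Flat boundaries.* Take $\varphi_Q=0$ and $w=1/2$. A hyperplane meets $O(M^{d-1})$ cubes, so some $M\asymp k$ is admissible. This gives $A(k)\gtrsim k^{-\beta}$.

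*2. One paraboloid.* Take $M=1$ and $\varphi_Q(z)=|z|^2/(2d)$. A hyperplane parallel to the needles meets a random needle with probability zero. Any other hyperplane meets exactly those needles for which $|z-z_0|^2$ lies in an interval of length $4dw$, for some $z_0$.

If $d\ge3$, fix all coordinates of $z$ except the first two. The resulting section is empty, a disc or an annulus, and has area at most $4\pi dw$. So some $w\asymp1/k$ is admissible, and $A(k)\gtrsim k^{-\theta}$. If $d=2$, the set of such $z$ has length $O(\sqrt w)$. So some $w\asymp k^{-2}$ is admissible, and $A(k)\gtrsim k^{-2\theta}$.

*3. Many tilted curves.* Let $d=2$ and $\beta>\theta$. Put $\Lambda=1$ if $\beta\ge2$, and $\Lambda=\log k$ otherwise. Set
$$M=\lceil Ck^\sigma\Lambda\rceil,\qquad w=cM/k.$$
Choose $c$ so small that the bound $O(w/M)$ of Proposition 4.3 is at most $1/(2k)$. For $C\ge1$ and large $k$, we have $M^{-1/\sigma}\le1/k\le w\le1/4$. Since $w\ge ck^{\sigma-1}$ and $(1-\sigma)(1-1/b)=\sigma$, Proposition 4.2 gives
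$$\mathrm{occ}(\varphi,w)/w\lesssim w^{1/b-1}\Lambda\lesssim k^\sigma\Lambda,$$
with constants independent of $C$. So Proposition 4.3 applies when $C$ is large enough. Therefore
$$A(k)\gtrsim M^{\theta-\beta}k^{-\theta}\gtrsim k^{-\theta-\sigma(\beta-\theta)}\Lambda^{-(\beta-\theta)}.$$
Finally, $\beta-\theta<1$ when $\beta<2$. The three bounds together cover every case. $\square$

## 5 A matching arrangement

This section constructs, for each $g$ with $\|g\|_{C^\beta}\le L$ and each $k$ that is a power of two, a classifier $f$ with $O(k)$ hyperplanes such that
$$\|\Delta(f,g)\|_{L^q([0,1]^d)}\lesssim k^{-a}.\tag{1}$$
By Hölder's inequality and monotonicity in $k$, this proves the upper bounds in Theorem 3.2. The classifier does not depend on $P_X$.

Dyadic cubes are half-open, as cut out by the threshold units of a grid. We say that a cube meets a set if its closure does. For a dyadic cube $Q$ with lowest corner $x_Q$ and side $\rho$, let
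$$G_Q(x):=\rho^{-\beta}g(x_Q+\rho x),\qquad x\in[-2,3]^d.$$

**Definition 5.1.** Let $\beta>1$. A function $G$ on $[-2,3]^d$ is *regular* if $\|G\|_{C^\beta}\le C_0$ and $\max_{|\alpha|\le r}|\partial^\alpha G(x)|\ge1$ at every $x$. Here $C_0$ is the constant in the next proposition. We write $Z:=\{G=0\}\cap[-1,2]^d$.

**Proposition 5.2.** *Let $\beta>1$. There is a constant $C_0$ such that $[0,1]^d$ has a partition into dyadic cubes $Q$ of side $\rho\ge1/k$ with $\|G_Q\|_{C^\beta}\le C_0$, and with $G_Q$ regular whenever $\rho>1/k$.*

**Proposition 5.3.** *If $G$ is regular, then $Z$ meets $O(t^{1-d})$ dyadic cubes of side $t$, for each dyadic $t\le1$.*

**Proposition 5.4.** *Let $d=2$, $q<\infty$ and $\beta>4+1/q$. If $G$ is regular and $m$ is a power of two, then some classifier $f$ with $O(m)$ lines satisfies $\|\Delta(f,G)\|_{L^q([0,1]^2)}\lesssim m^{-2\theta}$.*

The proofs are in Appendices A.3–A.5. Proposition 5.4 is not needed for arbitrary marginals.

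*Proof of (1).* Start with the grid of side $1/k$, and label each grid cube by the sign of $g$ at its center. Errors occur only in grid cubes that meet $\{g=0\}$. If $\beta\le1$, then $|g|\lesssim k^{-\beta}$ on those cubes and we are done.

Let $\beta>1$, and take the partition of Proposition 5.2. Let $\mathrm{err}(Q)$ be the $L^q$ norm of $\Delta(f,g)$ under the uniform distribution on $Q$. It suffices to show that $\mathrm{err}(Q)\lesssim k^{-a}$ for every $Q$.

In the coordinates of $G_Q$, the grid has side $h=1/(k\rho)$. The grid cubes meeting $Z$ have total volume $O(h)$, by Proposition 5.3 or trivially if $h=1$. On them $|G_Q|\lesssim h$. Thus
$$\mathrm{err}(Q)\lesssim\rho^\beta h^\theta=\rho^{\beta-\theta}k^{-\theta}.\tag{2}$$
Since $1/k\le\rho\le1$, this settles the cases $\beta\le\theta$ and $d\ge3$.

Now let $d=2$ and $\beta>\theta$. The exponent $a$ is constant for $\beta\ge4\theta$, so by inclusion of Hölder classes we may assume $\beta\le4\theta$. Then $a=\theta+\sigma(\beta-\theta)$, and (2) suffices when $\rho\le k^{-\sigma}$.

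On each larger square we modify $f$ using $O(m)$ further lines, where $m:=k\rho^2\ge1$. This adds $O(k)$ lines in total, because $\sum_Q\rho^2=1$. The grid units identify $Q$, so the result is still a Boolean function of all the units. Note that $1/m\ge h$.

*Case $\beta\le4+1/q$.* In each of the $O(m)$ dyadic squares of side $1/m$ that meet $Z$, take an affine Taylor approximation of $G_Q$. Its error there is $O(m^{-b})$. Use its sign on the grid squares that meet $Z$, and keep the correct constant label on the others. Then
$$\mathrm{err}(Q)\lesssim\rho^\beta m^{-b}h^{1/q}=\rho^{\beta-2b-1/q}k^{-b-1/q}.$$

*Case $4+1/q<\beta\le4\theta$.* Here $q<\infty$, and Proposition 5.4 gives
$$\mathrm{err}(Q)\lesssim\rho^\beta m^{-2\theta}=\rho^{\beta-4\theta}k^{-2\theta}.$$

In both cases the bound is nonincreasing in $\rho$. At $\rho=k^{-\sigma}$ we have $m^{-b}=h$, so the bound there equals $\rho^\beta h^\theta=k^{-a}$. $\square$

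## 6 Minimax-optimality for learning Hölder classes

For a learning algorithm $\hat f$ using $n$ i.i.d. samples, let
$$\mathrm{Risk}(\hat f):=\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_P(\hat f).$$
The benchmark is the following known result. Its lower bound holds already for the uniform marginal, and its upper bound holds for all marginals.

**Theorem 6.1** (Yang, 1999; Audibert & Tsybakov, 2007). $\inf_{\hat f}\mathrm{Risk}(\hat f)\asymp n^{-\beta/(2\beta+d)}$.

An *ERM* over $\mathcal H_k$ is any measurable rule that returns a minimizer of the number of training errors.

**Theorem 6.2.** *For all $n,k\ge1$, every ERM $\hat f$ over $\mathcal H_k$ satisfies*
$$A(k)+\min\Big\{\sqrt{k^d/n},\ n/k^d\Big\}\ \lesssim\ \mathrm{Risk}(\hat f)\ \lesssim\ A(k)+\sqrt{k^d/n}.$$
*If $k^d\ge n$, then some ERM has $\mathrm{Risk}(\hat f)\gtrsim1$.*

The proof is in Appendix A.6. The lower bound uses a constant posterior slightly above $1/2$. To fit the noise as well as a histogram does, an ERM must label a constant fraction of the sample negative, and $k$ hyperplanes cannot confine those points to a set of very small volume.

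**Corollary 6.3.** *The best guarantee for ERM over HANNs is*
$$\inf_k\ \sup_{\text{ERMs }\hat f\text{ over }\mathcal H_k}\mathrm{Risk}(\hat f)\asymp n^{-a/(2a+d)},$$
*with the lower bound divided by $\log(2n)$ when $d=2$ and $\theta<\beta<2$. This is the minimax rate if and only if $\beta\le2-1/p$. If $\beta>2-1/p$, then no choice of ERMs attains the minimax rate unless $k^d\gtrsim n^{1+\beta/(2\beta+d)}$.*

*Proof.* For $k^d\le n$, every ERM has risk of order $A(k)+\sqrt{k^d/n}$. For larger $k$, some ERM has constant risk. Apply Theorem 3.2 and balance the two terms at $k\asymp n^{1/(2a+d)}$. The second claim follows because $a=\beta$ exactly when $\beta\le\theta$.

If $\beta>\theta$, a minimax optimal sequence of ERMs must therefore have $k^d>n$ for large $n$. Theorem 6.2 then forces $n/k^d\lesssim n^{-\beta/(2\beta+d)}$. $\square$

*Remark 6.4.* Very wide networks must be treated separately in a claim about every ERM. With $2dn$ extra hyperplanes, any HANN can be turned into an ERM by changing it only at the sample points.

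*Remark 6.5.* Theorem 3.2 constrains every training algorithm. Let $p=1$, $d\ge3$ and $\beta\ge1$. A minimax optimal algorithm with outputs in $\mathcal H_k$ needs $k\gtrsim n^{\beta/(2\beta+d)}$. Since $\mathcal H_k$ shatters a grid of $\Omega(k^d)$ points, its VC dimension is then $\Omega(n^{\beta d/(2\beta+d)})$. This is polynomially larger than $n$ once $\beta>d/(d-2)$, so the VC bound is vacuous for every such architecture.

## 7 Discussion

We have identified exactly the Hölder classes on which ERM over HANNs is guaranteed to be minimax optimal, and found its rate on the others. For arbitrary marginals, the Lipschitz class treated by Wang and Scott is the last one on which it is optimal. The limitation comes from the first layer, and no overparametrization of later layers removes it.

We have not determined whether the logarithmic gap for $d=2$ and $\theta<\beta<2$ can be closed. It enters only through Proposition 4.2.

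## A Proofs

### A.1 Proof of Proposition 4.2

For $\beta\ge2$, take $\varphi(z)=z^2/4$.

Let $1<\beta<2$. Fix a smooth $\psi$ that is supported in $(-1,2)$ and equals $1$ on $[0,1]$. For a dyadic interval $I=[u,u+|I|]\subseteq[0,1]$, let $\psi_I(z)=\psi((z-u)/|I|)$. Put
$$\varphi=c\sum_I\xi_I|I|^\beta\psi_I,$$
where the $\xi_I$ are independent and uniform on $[-1,1]$. The sum of the terms with $|I|=2^{-j}$ has $i$-th derivative $O(2^{-j(\beta-i)})$ for $i=0,1,2$. Hence $\varphi$ and $\varphi'$ are bounded, and
$$|\varphi'(z)-\varphi'(z')|\lesssim\sum_j2^{-j(\beta-1)}\min\{1,2^j|z-z'|\}\lesssim|z-z'|^{\beta-1}.$$
So $\|\varphi\|_{C^\beta}\lesssim1$ for every outcome, and $|\varphi|\le1/4$ if $c$ is small.

Fix an affine $\ell$, and let $E=\{z\in[0,1]:|\varphi(z)-\ell(z)|\le3w\}$. Given $0=z_0<z_1<\dots<z_N\le1$, choose a dyadic $I\ni z_N$ with
$$(z_N-z_{N-1})/4<|I|\le(z_N-z_{N-1})/2.$$
Then $\psi_I$ equals $1$ at $z_N$ and vanishes at all earlier points. Conditioning on every coefficient except $\xi_I$, and inducting on $N$, gives
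$$\Pr(z_1,\dots,z_N\in E)\le\prod_{i=1}^N\min\{1,Cw(z_i-z_{i-1})^{-\beta}\}.$$
Since $\int_0^\infty\min\{1,Cwu^{-\beta}\}\,du\lesssim w^{1/\beta}$, integration yields $\mathbb E\,\mathrm{vol}(E)^N\le N!\,(C'w^{1/\beta})^N$. Therefore
$$\Pr\big(\mathrm{vol}(E)>2C'w^{1/\beta}x\big)\le2e^{-x}.$$

If the slope of $\ell$ exceeds a large constant in absolute value, then $|(\varphi-\ell)'|\ge1$ and $\mathrm{vol}(E)\le6w$. Every other affine function that comes within $2w$ of $\varphi$ on $[0,1]$ has bounded coefficients. It is thus uniformly within $w$ of one of $O(w^{-2})$ fixed affine functions. A union bound over these, with $x\asymp\log(1/w)$, completes the proof. $\square$

### A.2 Proof of Proposition 4.3

Choose all $u_Q,v_Q$ independently and uniformly in $[-1/8,1/8]$.

A line meets $O(M)$ squares. If it is vertical, or its slope exceeds a large constant in absolute value, then in each square it meets the needles over a set of $z$ of length $O(w)$. Such lines satisfy the claim for every outcome.

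For the other lines that meet $[0,1]^2$, fix a net of $O(M^2/w^2)=M^{O(1)}$ lines. We choose it so that each such line is within vertical distance $w$ of one net line, in the local coordinates of all squares. Fix a net line, with equation $y=\ell_Q(z)$ in the coordinates of $Q$, and set
$$W_Q:=w^{-1}\mathrm{vol}\{z\in[0,1]:|\varphi_Q(z)-\ell_Q(z)|\le2w\}.$$
The $W_Q$ are independent and at most $M$. They vanish identically for all but $O(M)$ squares.

Averaging over $v_Q$ shows that a given $z$ lies in the set above with probability $O(w)$. If both $z$ and $z'$ lie in it, then $u_Q$ is confined to an interval of length $8w/|z-z'|$. So this happens with probability $O(w\min\{1,w/|z-z'|\})$. Hence
$$\mathbb EW_Q\lesssim1,\qquad\mathbb EW_Q^2\lesssim\log(1/w)\lesssim\log M.$$

Put $\lambda=(\log M)/(2M)$, so that $e^{\lambda W_Q}\le\sqrt M$. Using $e^x\le1+x+x^2e^x$ for $x\ge0$, we get
$$\mathbb Ee^{\lambda W_Q}\le1+O(\lambda)+O(\lambda^2\sqrt M\log M)=1+O(\lambda).$$
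Thus $\mathbb E\exp(\lambda\sum_QW_Q)\le M^C$, and $\Pr(\sum_QW_Q>KM)\le M^{C-K/2}$.

For a large constant $K$, some outcome has $\sum_QW_Q\le KM$ for all net lines. For that outcome, every remaining line meets a random needle with probability at most $M^{-2}\cdot w\cdot KM=Kw/M$. $\square$

### A.3 Proof of Proposition 5.2

Let $T_Q$ be the Taylor polynomial of $G_Q$ at $0$, and let $N(Q)=\max_{|\alpha|\le r}|\partial^\alpha G_Q(0)|$. On $[-2,3]^d$, Taylor's theorem gives $\|G_Q-T_Q\|_{C^\beta}\lesssim1$. Equivalence of norms on polynomials gives $\max_{|\alpha|\le r}|\partial^\alpha T_Q(x)|\asymp N(Q)$ at every $x$ there. So there is a constant $K$ such that $N(Q)\ge K$ implies $\max_{|\alpha|\le r}|\partial^\alpha G_Q|\ge1$ throughout $[-2,3]^d$.

Starting from $[0,1]^d$, subdivide each cube until $N(Q)\ge K$ or $\rho=1/k$. A final cube is either the unit cube or the child of a cube with $N<K$. In both cases $N(Q)\lesssim1$, and hence $\|G_Q\|_{C^\beta}\lesssim1$. $\square$

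### A.4 Proof of Proposition 5.3

We may assume that $t$ is small.

*Step 1: a one-dimensional fact.* Suppose that $j\ge1$, that $|u^{(j)}|\asymp1$ on $[x-D,x+D]$, and that $u,u',\dots,u^{(j-1)}$ have no zeros there. We claim that
$$|u'(x)|\lesssim|u(x)|/D.\tag{3}$$
Suppose $|u^{(i+1)}|$ varies by a bounded factor on a concentric subinterval of length $\asymp D$. Since $u^{(i)}$ has no zero, $|u^{(i)}|\gtrsim D|u^{(i+1)}|$ on the middle half of that subinterval. So $|u^{(i)}|$ varies by a bounded factor on the middle half. Descending from $i=j-1$ to $i=0$ proves (3).

*Step 2: the set $\Omega_t:=\{x\in[-\frac32,\frac52]^d:|G|\le t|\nabla G|\}$ has volume $O(t)$.* Cover the cube by $O(1)$ balls of a small fixed radius. At the center of such a ball $B$, some derivative of order $j\le r$ is at least $1$ in absolute value. If $j=0$, then $|G|\ge1/2$ on $B$, and $B$ misses $\Omega_t$.

If $j\ge1$, the form $v\mapsto\partial_v^jG$ at the center is bounded away from zero on a spherical cap of fixed radius. By uniform continuity, there are unit vectors $v_1,\dots,v_d$ with $|\det(v_1,\dots,v_d)|\gtrsim1$ and $|\partial_{v_i}^jG|\asymp1$ on $B$.

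Each point of $\Omega_t\cap B$ satisfies $|G|\lesssim t|\partial_{v_i}G|$ for some $i$. On a chord of $B$ parallel to $v_i$, Rolle's theorem shows that $G$ and its first $j-1$ derivatives along the chord have at most $j^2$ zeros in total. By (3), the points of the chord satisfying the inequality lie within $O(t)$ of these zeros or of the endpoints. Fubini's theorem proves the claim.

*Step 3: counting cubes.* Let $S$ be a dyadic cube of side $t$ meeting $Z$ at $x_0$. Let $T$ be the Taylor polynomial at $x_0$, and let $s=\sup_S|\nabla T|$. Some derivative of order between $1$ and $r$ is at least $1$ in absolute value at $x_0$. By equivalence of norms on polynomials, $s\gtrsim t^{r-1}$, and $|\nabla T|\ge s/2$ on a fixed fraction of $S$.

On $S$ we have $|\nabla G-\nabla T|\lesssim t^{\beta-1}$, which is at most $s/4$ for small $t$. Hence $|G|\lesssim ts$ on $S$, and $|\nabla G|\ge s/4$ on a fixed fraction of $S$. That fraction lies in $\Omega_{Ct}$. By Step 2, there are $O(t/t^d)$ such cubes. $\square$

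### A.5 Proof of Proposition 5.4

Since $q\ge1$, the hypothesis implies
$$\beta>2+3/q=3\theta-1.\tag{4}$$
We may assume that $m$ is large. The goal is $\int\Delta(f,G)^q\lesssim m^{-2q-2}$, so null sets can be ignored.

We use a standard consequence of cylindrical decomposition (Basu et al., 2006). Let $T\ne0$ be a polynomial of degree at most $r$, and let $S$ be an open axis-parallel square of side $t$. Then $O(1)$ vertical lines cut $S$ into strips, in each of which $\{T=0\}$ consists of at most $r$ disjoint smooth graphs spanning the strip. Each graph is monotone, and either convex or concave. In particular, their total curvature is $O(1)$.

Given $N\ge1$, cut each graph into $O(N)$ arcs of length at most $t/N$ and total curvature at most $1/N$, and replace the arcs by chords. This yields:

$(*)$ There is a Boolean combination of $O(N)$ half-planes that agrees with $\{T>0\}$ on $S$ outside a set of area $O(t^2/N^2)$. That set lies within distance $O(t/N^2)$ of $\{T=0\}\cap S$.

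*Step 1: a curvature bound.* Write
$$\kappa_F=\frac{|F_{11}F_2^2-2F_{12}F_1F_2+F_{22}F_1^2|}{|\nabla F|^3}$$
for the curvature of the level curves of $F$, where subscripts denote partial derivatives. Let $Z_s=\{x\in Z:s\le|\nabla G|<2s\}$. We claim that, with respect to arc length,
$$\int_{Z_s}\kappa_G\lesssim s^{-3/(\beta+1)}.\tag{5}$$

By symmetry it suffices to treat the part of $Z_s$ where $|G_2|\ge s/2$. There arc length is comparable to $dx_1$, and points on a common vertical line are $\Omega(s)$ apart. This proves (5) when $s\gtrsim1$.

For small $s$, choose a dyadic $t\asymp s^{3/(\beta+1)}$ and put $\tau=t^\beta$. Then $t\ge s$ and $\tau=o(s^2)$. Let $S$ be a dyadic square of side $t$ meeting $Z$, and let $T$ be the Taylor polynomial at a point of $S$. On the concentric square $3S$,
$$|\partial^\alpha(G-T)|\lesssim\tau s^{-|\alpha|}\qquad(|\alpha|\le2).$$

Let $x\in S$ lie in the part of $Z_s$ under consideration. Then $|T(x)|\lesssim\tau$, and $|T_2|\ge s/4$ within distance $cs$ of $x$. So $T$ has a zero $x'$ on the same vertical line with $|x-x'|\lesssim\tau/s=o(s)$. The map $x\mapsto x'$ is therefore injective, and each vertical line contains at most $r$ such points.

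The gradients of $G$ at $x$ and of $T$ at $x'$ differ by $O(\tau/s)$, and the Hessians differ by $O(\tau/s^2)$. Hence $|\kappa_G(x)-\kappa_T(x')|\lesssim\tau/s^3$. Integrating over $x_1$, the square $S$ contributes $O(1+t\tau/s^3)=O(1)$. There are $O(1/t)$ squares by Proposition 5.3, which proves (5).

Summing over dyadic $s$ and using (4) gives
$$\int_{Z\cap\{\nabla G\ne0\}}|\nabla G|^{1/\theta}\kappa_G\lesssim1.\tag{6}$$

*Step 2: squares with large gradient.* Divide $[0,1]^2$ into squares of side $1/m$, using $O(m)$ lines. Squares that miss $Z$ receive the correct constant label. For each of the $O(m)$ other squares $S$, let $s=s_S$ be the value of $|\nabla G|$ at a point where $S$ meets $Z$.

Suppose that $s\ge K/m$, where $K$ is a large constant. Then $\nabla G$ varies by at most $s/100$ on $11S$. After possibly exchanging coordinates, the zero set in $11S$ over the base of $S$ is one graph of slope at most $2$ in absolute value. Let $\Gamma_S$ be its total curvature, and put
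$$N_S=1+\lceil ms^{1/\theta}\Gamma_S\rceil.$$
Cut the graph into $O(N_S)$ arcs of length at most $1/(mN_S)$ and total curvature at most $\Gamma_S/N_S$. Use the inscribed polygon as the decision boundary in $S$.

The vertical error is $O(\delta)$, where $\delta=\Gamma_S/(mN_S^2)$. Since $s^{1/\theta}\delta\le m^{-2}$,
$$\int_S\Delta(f,G)^q\lesssim\frac\delta m(s\delta)^q=\frac{(s^{1/\theta}\delta)^{q+1}}m\le m^{-2q-3}.$$
These squares contribute $O(m^{-2q-2})$ in total. By (6) and the bounded overlap of the squares $11S$, they use $O(\sum_SN_S)=O(m)$ lines.

*Step 3: squares with small gradient.* Let $B$ be the union of the remaining squares. Then $|\nabla G|\lesssim1/m$ within distance $O(1/m)$ of $B$. Choose a dyadic $t_0\asymp m^{-3/(\beta+1)}$ in $[1/m,1]$. Let $t_j=2^{-j}t_0$, and define $J$ by $t_J=1/m$.

For $0\le j\le J$, the set $B$ is covered by the $O(1/t_j)$ dyadic squares of side $t_j$ in $[0,1]^2$ that meet $Z$. On each, take a Taylor polynomial $T$ with $|G-T|\le Ct_j^\beta$. Let $V_j^\pm$ be the union, over these squares, of their parts where $\pm T>Ct_j^\beta$. Then
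$$\pm G>0\ \text{ on }V_j^\pm,\qquad|G|\le2Ct_j^\beta\ \text{ on }B\setminus(V_j^+\cup V_j^-).$$

Apply $(*)$ in each square with $N_j=\lceil4^{-j}mt_0\rceil$. This gives polygonal sets $U_j^\pm$ that agree with $V_j^\pm$ outside a set $E_j$, where
$$\mathrm{vol}(E_j)\lesssim t_j/N_j^2\le8^j/(t_0m^2).$$
The number of lines is of order at most $\sum_jN_j/t_j\le\sum_j(2^{-j}m+1/t_j)\lesssim m$.

Label $x\in B$ by the sign of the first set among $U_0^+,U_0^-,U_1^+,U_1^-,\dots$ that contains it, and by $+1$ if there is none. Suppose $x$ is mislabelled. Let $j$ be least with $x\in E_j$, taking $j=J+1$ if there is none. Then $x\notin V_i^\pm$ for all $i<j$. So $|G(x)|\lesssim t_j^\beta$ if $j\ge1$.

If $j=0$, then by $(*)$ the point $x$ is within $O(1/(t_0m^2))\le O(1/m)$ of a point where $|G|\le2Ct_0^\beta$. The gradient bound gives $|G(x)|\lesssim t_0^\beta+1/(t_0m^3)\lesssim t_0^\beta$ in this case too. Since $\beta q>3$,
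$$\int_B\Delta(f,G)^q\lesssim m^{-\beta q}+\sum_{j=0}^J\frac{8^jt_j^{\beta q}}{t_0m^2}\lesssim m^{-\beta q}+t_0^{\beta q-1}m^{-2}.$$
By (4), $\beta q\ge2q+3$, which is equivalent to $3(\beta q-1)/(\beta+1)\ge2q$. Both terms are therefore $O(m^{-2q-2})$. $\square$

### A.6 Proof of Theorem 6.2

Wang & Scott (2022) show that $\mathrm{VC}(\mathcal H_k)\lesssim k^d$. So the expected uniform deviation between empirical and true risks over $\mathcal H_k$ is $O(\sqrt{k^d/n})$ (Shalev-Shwartz & Ben-David, 2014, Theorem 6.8). This gives the upper bound.

The bound $\mathrm{Risk}(\hat f)\ge A(k)$ is immediate. It remains to show that $\mathrm{Risk}(\hat f)\gtrsim\min\{\sqrt{k^d/n},n/k^d\}$. This follows from Theorem 6.1 if $n$ is bounded, or if $k>n^{3/4}$, since then $n/k^d\le n^{-1/2}$. If $k\le\log n$, then $\sqrt{k^d/n}\lesssim A(k)$ by Theorem 3.2. So assume that $n$ is large and $\log n<k\le n^{3/4}$.

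Let $V=\min\{k^d,n\}$. Take $X$ uniform and $g_P=\gamma:=c_1\sqrt{V/n}$, with $c_1\le1/2$ small. For $f\in\mathcal H_k$, put
$$I_f=\{i:f(X_i)=-1\},\qquad\mathrm{gain}(f)=-\sum_{i\in I_f}Y_i.$$
An ERM maximizes the gain, and $\mathcal E_P(f)=\gamma\,\mathrm{vol}\{f=-1\}$.

*Step 1: the gain is large.* The class $\mathcal H_k$ contains all labellings of the grid with $J=\lfloor V^{1/d}/d\rfloor$ cubes per side. Let $\mu=n/J^d\ge1$, and let $W$ be the sum of the labels in one cube. It has mean $\gamma\mu\lesssim c_1\sqrt\mu$, variance $\asymp\mu$, and fourth central moment $O(\mu^2)$.

By Hölder's inequality, $\mathbb E|W-\mathbb EW|\gtrsim\sqrt\mu$. For small $c_1$, this gives $\mathbb E\max\{-W,0\}\gtrsim\sqrt\mu$. Comparing $\hat f$ with the majority vote in each cube,
$$\mathbb E\,\mathrm{gain}(\hat f)\gtrsim J^d\sqrt\mu\asymp\sqrt{nV}.$$

*Step 2: $\mathbb E|I_{\hat f}|\ge\delta n$ for a constant $\delta>0$.* If $V=n$, this follows from $\mathrm{gain}(f)\le|I_f|$. Otherwise condition on the $X_i$. Each unit has at most $(n+1)^{d+1}$ sign patterns on the sample, and an arrangement has at most $(k+1)^d$ cells. Since $k\log n\le k^d=V$, there are $e^{O(V)}$ possible sets $I_f$.

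For each nonempty one, $|I_f|^{-1/2}\sum_{i\in I_f}(\gamma-Y_i)$ is subgaussian by Hoeffding's inequality. So the maximum of these variables has second moment $O(V)$. By Cauchy–Schwarz, $\mathbb E\,\mathrm{gain}(\hat f)\lesssim(V\,\mathbb E|I_{\hat f}|)^{1/2}$, and Step 1 gives the claim.

*Step 3: from sample points to volume.* Suppose that $k^d\le c_2n$ for a small constant $c_2$. Uniform convergence gives $\mathbb E\,\mathrm{vol}\{\hat f=-1\}\ge\delta/2$. Hence $\mathrm{Risk}(\hat f)\gtrsim\gamma\asymp\sqrt{k^d/n}$.

Suppose instead that $k^d>c_2n$, so that $\gamma\gtrsim1$. Take a grid of side $1/(Kk)$, where $K$ is a large integer constant. The grid cubes meeting a hyperplane lie in one of $n^{O(1)}$ fixed slabs of width $O(1/(Kk))$. By Chernoff's inequality and a union bound, the fullest slab contains $O(n/(Kk)+\log n)$ sample points in expectation. So the expected number of sample points in cubes meeting a hyperplane of $\hat f$ is $O(n/K+k\log n)$.

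The expected number of sample points that share a cube with another is at most $n^2/(Kk)^d\le n/(c_2K^d)$. For large $K$ and $n$, both counts are at most $\delta n/4$. Each remaining index in $I_{\hat f}$ supplies a distinct cube on which $\hat f=-1$. Thus
$$\mathbb E\,\mathcal E_P(\hat f)\ge\gamma\cdot\frac{\delta n}{2(Kk)^d}\gtrsim\frac n{k^d}.$$

*The last claim.* Let $k^d\ge n$. If $k<d$, every ERM has risk at least $A(k)\gtrsim1$. Otherwise use the grid with $J=\lfloor k/d\rfloor+1\ge2$ cubes per side. Choose an ERM that, whenever all labels are positive, predicts $+1$ exactly on the occupied cubes. For uniform $X$ and $g_P=1$, its expected excess risk is $(1-J^{-d})^n$. This is bounded below by a positive constant, because $J^d\ge n/d^d$. $\square$
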